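# Neuron Symmetries Limit the Gain from Up-Front Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reparameterizing by the expected gradient outer product (EGOP) can divide the smoothness term in Adagrad's guarantees by the number of parameters $d$. For neural networks, the basis is typically computed up front, from independent random initializations. We bound how much any basis chosen independently of the initialization can gain. For a fully connected network with any activation, data and loss, no such basis beats data-independent mean-centering by more than a factor $O(k\log d+\log^2 d)$. Here $k$ is linear in the input dimension, output dimension and depth, and does not depend on the width. For Hessians at local minima the logarithms disappear, and the dependence on the input dimension is attained. For odd activations, the largest possible gain on the hidden-to-hidden block of such a Hessian is exactly $4$.

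The obstruction also affects training. On a three-layer linear network, Adagrad needs ten steps once the EGOP is re-centered at the actual initialization. In every up-front basis it needs $\Omega(d/\log d)$ steps, unless its first step inflates the loss. In wide three-layer linear networks with scalar output, an up-front layerwise basis only multiplies the learning rate of Adam or Adagrad by a number between $1$ and $\sqrt{\pi/2}$.

## 1 Introduction

Adagrad and Adam keep one learning rate per coordinate, so their behavior depends on the basis in which the parameters are written. Recent guarantees express this dependence through the sum of the coordinate-wise smoothness constants [7, 10]. DePavia et al. [3] showed that, near a local minimum, passing to the eigenbasis of the EGOP matrix $\mathbb E_{\theta\sim\rho}[\nabla f(\theta)\nabla f(\theta)^\top]$ can divide this sum by a factor of order $d$.

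Their theorem and their neural network experiments use $\rho$ differently. In the theorem, $\rho$ is centered near the minimizer under study. In most of the experiments, $\rho$ is the initialization distribution, so the basis is computed once, from random networks other than the one that is trained. They leave open whether re-estimating the basis gives stronger guarantees, and when a dense basis is preferable to the Kronecker bases of Shampoo and SOAP [5, 12]. Both issues lead to the following question.

> ***How much of the factor $d$ can be obtained by a basis chosen without seeing the initialization?***

We show that, for wide networks, almost none of it can be obtained beyond what mean-centering already gives. An up-front basis does not know how the hidden neurons will be labeled. This alone forces the lower bounds, even when the basis is computed with full knowledge of the data and unlimited resources.

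**Contributions.** **(1)** We bound the gain of every up-front basis on an arbitrary region, without convexity or a Lipschitz Hessian (Theorem 1). The bound covers the block and auxiliary-variable heuristics of [3]. **(2)** At local minima we obtain width-independent bounds, including the sharp constant $4$ for odd activations (Theorems 2 and 3, Proposition 4). **(3)** We separate up-front bases from the re-centered EGOP basis in actual iteration counts (Theorem 5). **(4)** For wide three-layer linear networks, we identify the limiting trajectory in every up-front layerwise basis (Theorem 6).

### 1.1 Related Work

**Geometric Sensitivity of Adaptive Methods.** Jiang et al. [7], Liu et al. [10] and Xie et al. [13] analyze adaptive methods under basis-dependent smoothness assumptions. Xie et al. also observe that random rotations slow Adam down. Our bounds apply to the best up-front rotation. Yang and Littwin [14] derive infinite-width limits of adaptive optimizers in the standard basis. Theorem 6 treats a much simpler architecture, but in an arbitrary layerwise basis.

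**Change-of-Basis for Adaptive Algorithms.** The closest work is [3]. SOAP [12] fits its basis to gradients of the network being trained, so our lower bounds do not apply to it. Removing means to improve conditioning is classical [9]. Ding et al. [4] use a fixed cosine basis on the spatial axes of convolution kernels. They show that the $\ell_1$ norm of a stiff direction limits the usable learning rate, a mechanism that also enters our proof of Theorem 5.

**Symmetry and Curvature.** Bernacchia [2] and Artemev et al. [1] show that curvature matrices averaged over network symmetries are highly structured, and use this to build preconditioners. The structure of the EGOP under a symmetric $\rho$ is therefore known. Singh [11] studies how Adam breaks such symmetries.

Our question concerns the unaveraged curvature at one random labeling, in a basis that need not respect any symmetry. Averaging the Hessian can discard a factor of order $d$: in Proposition 4(a), the sign-averaged Hessian has smoothness sum $6$, while every up-front basis pays $\Omega(d)$. To our knowledge, no lower bound of this kind was known.

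### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *frame* is a matrix $V\in\mathbb R^{d\times N}$ with $VV^\top=I_d$. Its columns $v_i$ have norm at most $1$. Orthonormal bases are frames, as is the auxiliary-variable map $[\,V_r\ \ I-V_rV_r^\top\,]$ of [3].

For $f$ differentiable on $\Theta$, put $B_f(\theta,\theta')=f(\theta)-f(\theta')-\langle\nabla f(\theta'),\theta-\theta'\rangle$. Let $\Lambda_V(f,\Theta)$ be the infimum of $\sum_iL_i$ over all $L_i\ge0$ such that
$$
|B_f(\theta,\theta')|\le\tfrac12\sum_iL_i\,u(i)^2\qquad\text{whenever }\theta,\theta'\in\Theta\text{ and }Vu=\theta-\theta'. \tag{1}
$$
This is the least sum of coordinate-wise smoothness constants of $f\circ V$, the quantity $\|\vec{\tilde L}\|_1$ of [3]. For a quadratic with Hessian $H\succeq0$ it equals
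$$
\Lambda_V(H)=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq V^\top HV\}.
$$

*Adagrad in the frame $V$* starts from $\tilde\theta_0=V^\top\theta_0$. With $\theta_t=V\tilde\theta_t$ and $x_t=V^\top\nabla f(\theta_t)$, it updates
$$
\tilde\theta_{t+1}(i)=\tilde\theta_t(i)-\eta\,x_t(i)\Big(\epsilon^2+\sum_{s\le t}x_s(i)^2\Big)^{-1/2}.
$$

## 2 Up-Front Reparameterization

Consider a fully connected network with $K\ge3$ layers and widths $n_0,\dots,n_K$, where each hidden width is at least $2$. Its parameters are $\theta=(W_\ell,b_\ell)_{\ell=1}^K\in\mathbb R^d$. We call $W_2,\dots,W_{K-1}$ the *inner weights* and set
$$
k=n_0+2n_K+2K .
$$

**Symmetries.** Let $\mathcal P$ be the group of maps
$$
W_\ell\mapsto P_\ell W_\ell P_{\ell-1}^\top,\qquad b_\ell\mapsto P_\ell b_\ell,
$$
where $P_1,\dots,P_{K-1}$ are permutation matrices and $P_0,P_K$ are identities. Define $\mathcal S$ in the same way with diagonal sign matrices. Every loss that depends only on the network's predictions is $\mathcal P$-invariant, with or without weight decay. If the activation is odd, the loss is also $\mathcal S$-invariant. Initializations with independent layers and i.i.d. symmetric entries in each weight matrix and bias vector are invariant under both groups.

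**Up-front frames.** A frame is *up-front* if it is independent of the initialization $\theta_0$. It may depend on $f$ and on the law of $\theta_0$ in any way.

Let $\mathcal G$ be one of the two groups, and suppose that $f$ and the law of $\theta_0$ are $\mathcal G$-invariant. Attach to $\theta_0$ a region or a curvature matrix satisfying
$$
\Theta(g\theta_0)=g\,\Theta(\theta_0),\qquad H(g\theta_0)=gH(\theta_0)g^\top\qquad(g\in\mathcal G).
$$
Examples of such regions are a ball around $\theta_0$ and the component of a sublevel set that contains $\theta_0$. Examples of such matrices are the Gauss–Newton matrix at $\theta_0$ and the Hessian at a local minimum reached by gradient descent from $\theta_0$.

Replacing $\theta_0$ by $g\theta_0$, for an independent uniform $g\in\mathcal G$, does not change its joint law with an up-front $V$. After conditioning on $(V,\theta_0)$, we are in the following setting.

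**Assumption 1.** The objective $f$ is $\mathcal G$-invariant. The frame $V\in\mathbb R^{d\times N}$, the region $\Theta$ and the matrix $H\succeq0$ are fixed, and $g$ is uniform on $\mathcal G$.

**The centered frame.** For a hidden layer, let
$$
\omega_\ell=\mathbf 1/\sqrt{n_\ell},\qquad C_\ell=I-\omega_\ell\omega_\ell^\top,\qquad F_\ell=[\,C_\ell\ \ \omega_\ell\,].
$$
Let $F_0$ and $F_K$ be identities. The *centered frame* $F$ is the reparameterization
$$
W_\ell=F_\ell\tilde W_\ell F_{\ell-1}^\top,\qquad b_\ell=F_\ell\tilde b_\ell .
$$
It gives row and column means their own coordinates. It is a Kronecker product on each layer, uses no data, and can be applied in $O(d)$ operations. Elements of $\mathcal P$ permute the columns of $F$, so $\Lambda_F$ does not depend on the labeling. Likewise, $\Lambda_I$ is unchanged by $\mathcal P$ and $\mathcal S$.

## 3 Lower Bounds under Up-Front Reparameterization

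Our first result places no further condition on the objective or the region. All proofs are in Appendix A.

**Theorem 1 (Arbitrary regions).** Let Assumption 1 hold with $\mathcal G=\mathcal P$. Let $\delta\in(0,1)$ and $p=\max\{2,\log(N/\delta)\}$. With probability at least $1-\delta$,
$$
\Lambda_V(f,g\Theta)\ \ge\ \frac{\Lambda_F(f,g\Theta)}{C\,p\,(p+k)} .
$$

At fixed input dimension, output dimension and depth, an up-front basis therefore gains at most $O(\log^2d)$ over centering. This is consistent with the factor $d$ in [3]. Centering $\rho$ near a particular minimizer reveals the labeling, so the resulting basis is not up-front.

The analysis in [3] treats regions on which the Hessian stays close to its value at a local minimum. For such Hessians we can remove the logarithms. Write $H_{\rm in}$ for $H$ with all rows and columns outside the inner weights set to zero.

**Theorem 2 (Local minima, any activation).** Under Assumption 1 with $\mathcal G=\mathcal P$,
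$$
\mathbb E\,\Lambda_V(gHg^\top)\ \ge\ \max\left\{\frac{\Lambda_F(H)}{32k},\ \frac{\Lambda_F(H_{\rm in})}{\max\{256,\,4K\}}\right\}.
$$

The frame $V$ may mix all layers. Since $H$ is arbitrary, the theorem also applies to each diagonal block of a Hessian. For odd activations, even centering is unnecessary.

**Theorem 3 (Local minima, odd activations).** Under Assumption 1 with $\mathcal G=\mathcal S$,
$$
\mathbb E\,\Lambda_V(gHg^\top)\ \ge\ \max\left\{\frac{\Lambda_I(H)}{4k},\ \frac{\Lambda_I(H_{\rm in})}{4}\right\}.
$$
Moreover, there is an orthonormal basis $V_0$, depending only on $H$, that keeps every inner weight as its own coordinate and satisfies
$$
\max_{g'\in\mathcal S}\Lambda_{V_0}(g'Hg'^\top)\le4\,\mathbb E\,\Lambda_V(gHg^\top)\qquad\text{for every frame }V .
$$

The following examples are Hessians of the squared loss at global minimizers of linear networks.

**Proposition 4 (Sharpness).** Let $m$ be even.

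(a) For widths $(1,m,m,1)$, there are such a Hessian $H$ and an orthonormal basis $V$ with
$$
\Lambda_I(H_{\rm in})=m^2,\qquad\operatorname{tr}H=6,\qquad\Lambda_V(gHg^\top)=(m/2+4\sqrt m+1)^2\quad\text{for all }g\in\mathcal S .
$$

(b) For widths $(n_0,m,m,1)$, there are such Hessians $H$ and a frame $V$ for which $\Lambda_F(H)/\max_{g\in\mathcal P}\Lambda_V(gHg^\top)$ is arbitrarily close to $n_0=k-8$.

Part (a) shows that the constant $4$ for the inner weights is optimal. In the same example, a basis that may depend on $g$ achieves $\operatorname{tr}H=6$ and gains $\Omega(d)$. Part (b) shows that Theorem 2 has the right order in $k$. The gain there comes from rotating the input axis, which no neuron symmetry touches.

## 4 Consequences for Training

Smoothness constants enter upper bounds, so Section 3 limits what those bounds can certify. We now turn to the iterates themselves.

### 4.1 Up-Front versus Re-Centered Bases

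Let $m\ge2$ and $\theta=(W_1,W_2,W_3)\in(\mathbb R^{m\times m})^3$, so that $d=3m^2$. Consider
$$
f(\theta)=\tfrac12\sum_{j,l=1}^m a_{jl}\big((W_3W_2W_1)_{jl}-\tau y_{jl}\big)^2,\qquad 1\le|y_{jl}|\le2. \tag{2}
$$
Here $a_{11}=1$, and the other weights are distinct numbers in $[m^{-2},2m^{-2}]$. Initialize at $\theta_0=(Q_1,0,Q_3)$, where $Q_1,Q_3$ are independent Haar orthogonal matrices. A global minimizer lies within distance $2m\tau$ of $\theta_0$, so small $\tau$ gives the local regime. Let $T^*$ be the first $t$ with $f(\theta_t)\le f(\theta_0)/50$.

**Theorem 5 (Separation in iterations).** For all sufficiently small $\tau>0$, the following hold.

(a) Let $V$ be an EGOP eigenbasis for the re-centered distribution $\rho=\mathcal N(\theta_0,\tau I)$. With $\eta=\tau$ and $\epsilon=\tau/m^2$, Adagrad satisfies $f(\theta_t)\le(2/3)^tf(\theta_0)$ for $t\le10$. In particular, $T^*\le10$.

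(b) Let $V$ be any up-front frame with $N\le2d$. With probability at least $0.99$, simultaneously for all $0<\eta\le c/m$ and $0<\epsilon\le\tau/m$,
$$
T^*\ \ge\ \frac{c\,d}{B\log(m\tau/\epsilon)},\qquad\text{where }B=\max\Big\{1,\frac{f(\theta_1)}{f(\theta_0)}\Big\}.
$$

Take the same $\epsilon$ in both parts. An up-front run whose first step raises the loss by at most a constant factor then needs $\Omega(d/\log d)$ iterations. A large first step has its own cost in cumulative loss, which is the quantity bounded in [3]. For every learning rate in (b),
$$
\sum_{t\le T^*}f(\theta_t)\ \ge\ \max\{B,\,T^*/50\}\,f(\theta_0)\ \ge\ c\sqrt{d/\log d}\;f(\theta_0).
$$
In (a), this sum is at most $3f(\theta_0)$. Thus a single re-centering can achieve what no amount of up-front sampling can.

### 4.2 Wide Linear Networks

In a simpler model, we can describe the trajectory with no condition on the first step. Fix $n$ and $h\in C^1(\mathbb R^n)$ with $\nabla h(0)\ne0$. Let
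$$
f(\theta)=h(u),\qquad u=W_1^\top W_2^\top w_3,
$$
where $W_1\in\mathbb R^{m\times n}$, $W_2\in\mathbb R^{m\times m}$ and $w_3\in\mathbb R^m$. All entries are initialized independently from $\mathcal N(0,1/m)$, and all layers are trained.

A *block basis* $V$ consists of an arbitrary orthonormal basis for each layer. At step $t$, each coordinate moves by $-(\eta/m)\,\psi_t(x_0,\dots,x_t)$, where $x_0,\dots,x_t$ is its gradient history. We assume that $\psi_t$ is bounded, invariant under positive scaling, and continuous on $\{x_0\ne0\}$. Adagrad and Adam with $\epsilon=0$ and $0/0=0$ satisfy these conditions. Let $u_t^V(\eta)$ be the predictor after $t$ steps.

**Theorem 6 (An up-front basis only rescales the learning rate).** To each block basis $V$ corresponds a number $\kappa(V)\in[1,\sqrt{\pi/2}]$, depending only on its middle block, with the following property. For fixed $t$ and $\eta$, and any sequence of up-front block bases,
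$$
u_t^V(\eta)-u_t^I\big(\kappa(V)\eta\big)\longrightarrow0\quad\text{in probability as }m\to\infty .
$$

## 5 Conclusions and Limitations

For fully connected networks, a dense up-front basis improves the smoothness term over a fixed Kronecker frame by a factor that grows at most polylogarithmically with the width. A gain of order $d$ over that frame requires information about the particular network being trained. Re-centering the EGOP supplies this information.

Our results do not contradict the experiments in [3]. Their feedforward networks are narrow or have a single hidden layer, and Proposition 4(b) allows a large gain from rotating the inputs. We have not treated convolutional or residual architectures.

Section 3 applies to regions assigned equivariantly to the initialization. A rotated optimizer is not equivariant, and we do not exclude that after a long journey it selects a minimizer aligned with its basis. Theorem 5 does not exclude fast convergence after a very large loss spike. Theorem 6 concerns a fixed number of steps and a learning rate shared by all layers. We have not optimized the constants in Theorem 2, and we do not know whether the logarithms in Theorem 1 are necessary.

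## A Proofs

**Notation for proofs.** For a matrix $X$ with $d$ rows, define
$$
\Psi_V(X)=\sum_i\|v_i^\top X\| .
$$
View each column of $X$ as a parameter vector $(W_\ell,b_\ell)$. The rows of $F^\top X$ then fall into three groups.

* For $2\le\ell\le K-1$, the row $x_{\ell,ab}$ corresponds to entry $(a,b)$ of $C_\ell W_\ell C_{\ell-1}$.
* For neuron $a$ of hidden layer $\ell$, the matrix $Y_{\ell,a}$ collects the rows corresponding to entry $a$ of $C_\ell b_\ell$, of $C_\ell W_\ell\omega_{\ell-1}$, and of $C_\ell W_{\ell+1}^\top\omega_{\ell+1}$. If $\ell=1$, the second item is replaced by the $n_0$ entries in row $a$ of $C_1W_1$. If $\ell=K-1$, the third is replaced by the $n_K$ entries in row $a$ of $C_{K-1}W_K^\top$.
* The remaining $n_0+2n_K+2K-3$ rows form $Y_0$. They come from orthonormal columns of $F$ that are fixed by $\mathcal P$.

The matrices $Y_{\ell,a}$ and $Y_0$ have at most $k$ rows each. The $x_{\ell,ab}$ sum to zero over $a$ and over $b$, and the $Y_{\ell,a}$ sum to zero over $a$. For uniform $g\in\mathcal P$, the corresponding parts of $F^\top gX$ are
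$$
x_{\ell,\pi_\ell(a)\pi_{\ell-1}(b)},\qquad Y_{\ell,\pi_\ell(a)},\qquad Y_0,
$$
where the $\pi_\ell$ are independent uniform permutations.

We write $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. For Euclidean vectors $z_\alpha$, independent uniform signs $\varepsilon_\alpha$ and $p\ge2$, we use the Khinchin–Kahane inequalities
$$
\mathbb E\Big\|\sum_\alpha\varepsilon_\alpha z_\alpha\Big\|\ge\Big(\tfrac12\sum_\alpha\|z_\alpha\|^2\Big)^{1/2},\qquad
\Big\|\sum_\alpha\varepsilon_\alpha z_\alpha\Big\|_{L^p}\le\Big(p\sum_\alpha\|z_\alpha\|^2\Big)^{1/2}. \tag{3}
$$
The sharp constant in the first is from [8], and the second is classical. Both remain valid if one sign is fixed to $1$, since a global sign does not affect the norm.

### A.1 Proofs from Section 3

**Helper Lemmas.** We begin with a standard dual description of the smoothness sum.

**Lemma 7.** Let $H=RR^\top$.

(a) For every frame $V$, we have $\Lambda_V(H)^{1/2}=\max\{\Psi_V(RZ):\|Z\|_F\le1\}$, where $Z$ may have any number of columns.

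(b) Let $\Pi_\chi$ be orthogonal projectors that sum to $I$. Let $A$ have least trace among the matrices $A\succeq H$ that are block diagonal with respect to them. Then some $Z$ with $\|Z\|_F\le1$ satisfies $(\operatorname{tr}A)^{1/2}\le\sum_\chi\|\Pi_\chi RZ\|_*$.

*Proof.* Both semidefinite programs and their duals are strictly feasible, so strong duality holds and the optima are attained.

In (a), duality gives $\Lambda_V(H)=\max\|R^\top VU\|_F^2$ over matrices $U$ with unit rows. Write
$$
\|R^\top VU\|_F=\max_{\|Z\|_F\le1}\langle V^\top RZ,U\rangle
$$
and maximize over the rows of $U$ first.

In (b), duality gives $\operatorname{tr}A=\|R^\top U\|_F^2$ for some $U$ with $\Pi_\chi UU^\top\Pi_\chi=\Pi_\chi$ for all $\chi$. Hence, for some $Z$ with $\|Z\|_F\le1$,
$$
(\operatorname{tr}A)^{1/2}=\langle RZ,U\rangle=\sum_\chi\langle\Pi_\chi RZ,\Pi_\chi U\rangle .
$$
Each $\Pi_\chi U$ has operator norm at most $1$, which gives the claim. ∎

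The next lemma says that no frame can create much cancellation between components that carry different random signs.

**Lemma 8.** Let $\Pi_\chi$ be orthogonal projectors that sum to $I$, indexed by distinct pairs $\chi=(\alpha,\beta)$. Let $s=\sum_\chi\varepsilon_\alpha\varepsilon'_\beta\Pi_\chi$, where $\varepsilon_0=\varepsilon'_0=1$ and all other signs are independent and uniform. Then for every frame $V$ and every $X$,
$$
\mathbb E\,\Psi_V(sX)\ge\tfrac12\sum_\chi\|\Pi_\chi X\|_* .
$$

*Proof.* Fix $i$ and put $z_{\alpha\beta}=v_i^\top\Pi_{(\alpha,\beta)}X$, with $z_{\alpha\beta}=0$ for pairs that do not occur. Apply (3) in $\varepsilon$, then Jensen's inequality for the Euclidean norm, then (3) in $\varepsilon'$:
$$
\mathbb E\|v_i^\top sX\|\ge\frac1{\sqrt2}\bigg(\sum_\alpha\Big(\mathbb E\Big\|\sum_\beta\varepsilon'_\beta z_{\alpha\beta}\Big\|\Big)^2\bigg)^{1/2}\ge\frac12\Big(\sum_\chi\|v_i^\top\Pi_\chi X\|^2\Big)^{1/2}.
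$$
Since $\sum_\chi\|\Pi_\chi v_i\|^2\le1$, Cauchy–Schwarz bounds the right side from below by
$$
\tfrac12\sum_\chi\|\Pi_\chi v_i\|\,\|v_i^\top\Pi_\chi X\| .
$$
Now sum over $i$. The identity $VV^\top=I$ gives $\Pi_\chi X=\sum_i(\Pi_\chi v_i)(v_i^\top\Pi_\chi X)$. The triangle inequality for the nuclear norm completes the proof. ∎

To handle permutations, we find independent signs inside them by swapping pairs of neurons.

**Lemma 9.** For uniform $g\in\mathcal P$, every frame $V$ and every $X$,
$$
\mathbb E\,\Psi_V(gX)\ge\frac1{16}\sum_{\ell,a,b}\|x_{\ell,ab}\|+\frac1{4\sqrt2}\sum_{\ell,a}\|Y_{\ell,a}\|_F+\frac12\|Y_0\|_F .
$$

*Proof.* In hidden layer $\ell$, form the pairs $\{2r-1,2r\}$ for $r\le\lfloor n_\ell/2\rfloor$. Let $s\in\mathcal P$ swap each pair with probability $1/2$, independently of the other pairs and of $g$. A swap negates
$$
\zeta_{\ell,r}=(e_{2r-1}-e_{2r})/\sqrt2\in\mathbb R^{n_\ell}
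$$
and fixes its orthogonal complement. Each weight matrix joins an even layer to an odd layer. Thus $s$ has the form required by Lemma 8, where $\alpha$ is $0$ or a pair in an even layer, and $\beta$ is $0$ or a pair in an odd layer. Since $sg$ is uniform,
$$
\mathbb E\,\Psi_V(gX)\ge\tfrac12\sum_\chi\mathbb E\|\Pi_\chi gX\|_F . \tag{4}
$$
We bound the three kinds of terms separately.

*Two pairs.* For pairs $r,r'$ in hidden layers $\ell,\ell-1$, the range of $\Pi_\chi$ contains the unit vector $W_\ell=\zeta_{\ell,r}\zeta_{\ell-1,r'}^\top$. Since $C_\ell\zeta_{\ell,r}=\zeta_{\ell,r}$, the component of $gX$ along this vector is
$$
\tfrac12(x_{\ell,ab}-x_{\ell,a'b}-x_{\ell,ab'}+x_{\ell,a'b'}).
$$
Here $(a,a')$ and $(b,b')$ are independent uniform ordered pairs of distinct neurons. The rows and columns of $x_\ell$ sum to zero, so the conditional mean given $(a,b)$ is
$$
\frac12\cdot\frac{n_\ell}{n_\ell-1}\cdot\frac{n_{\ell-1}}{n_{\ell-1}-1}\,x_{\ell,ab}.
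$$
Apply Jensen's inequality, average over $(a,b)$, and sum over $(r,r')$. Because $\lfloor n/2\rfloor\ge(n-1)/2$, these terms contribute at least $\frac18\sum_{a,b}\|x_{\ell,ab}\|$ to the sum in (4).

*One pair.* Write $\zeta=\zeta_{\ell,r}$. The range of $\Pi_\chi$ contains the orthonormal vectors $b_\ell=\zeta$, $W_\ell=\zeta\omega_{\ell-1}^\top$ and $W_{\ell+1}=\omega_{\ell+1}\zeta^\top$. On an input or output axis, $\omega$ is replaced by each standard basis vector in turn. The components of $gX$ along these vectors form $(Y_{\ell,a}-Y_{\ell,a'})/\sqrt2$. The same conditioning shows that the pairs in layer $\ell$ contribute at least $\frac1{2\sqrt2}\sum_a\|Y_{\ell,a}\|_F$.

*No pair.* The range of $\Pi_{(0,0)}$ contains every vector fixed by $\mathcal P$, so this term is at least $\|Y_0\|_F$.

Substituting the three bounds into (4) proves the lemma. ∎

The last helper lemma is an upper bound. Its proof compares sampling without and with replacement, in the spirit of Hoeffding [6].

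**Lemma 10.** Let $\pi_\ell$ be independent uniform permutations of sets of size at least $2$. Let $y_{\ell,a}$ be vectors with $\sum_ay_{\ell,a}=0$ for each $\ell$, and let $T_{\ell,a}$ be linear maps into a common Euclidean space. For $p\ge2$,
$$
\Big\|\sum_{\ell,a}T_{\ell,a}\,y_{\ell,\pi_\ell(a)}\Big\|_{L^p}\le4\sqrt p\,\Big(\sum_{\ell,a}\|T_{\ell,a}\,y_{\ell,\pi_\ell(a)}\|_{L^p}^2\Big)^{1/2}.
$$

*Proof.* Consider one permutation of $[n]$. Draw $I_1,\dots,I_n$ independently and uniformly from $[n]$. For each value that occurs, choose uniformly one index $a$ at which it occurs, and set $\pi(a)=I_a$. Complete $\pi$ to a bijection uniformly at random.

The construction is invariant under separate relabelings of indices and values, so $\pi$ is uniform. By the same invariance, given $\pi$, the probability that $I_a=\pi(a)$ is the expected fraction of values that occur, namely $q=1-(1-1/n)^n$. Otherwise $I_a$ is uniform on the other $n-1$ values. Hence
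$$
\mathbb E[y_{I_a}\mid\pi]=\gamma\,y_{\pi(a)},\qquad\gamma=q-\frac{1-q}{n-1}=1-(1-1/n)^{n-1}\ge\tfrac12 .
$$

Use this coupling independently for each $\ell$. The sum in the lemma is then a conditional expectation of the sum of the independent centered vectors
$$
Z_{\ell,a}=\gamma_\ell^{-1}T_{\ell,a}\,y_{\ell,I_{\ell,a}}.
$$
Jensen's inequality, symmetrization, (3), and the triangle inequality in $L^{p/2}$ bound its $L^p$ norm by $2\sqrt p\,(\sum\|Z_{\ell,a}\|_{L^p}^2)^{1/2}$. The lemma follows because $I_{\ell,a}$ and $\pi_\ell(a)$ have the same law. ∎

**Proof of Theorem 1.** We may assume $\Lambda_F(f,\Theta)>0$. Fix $0<\lambda<\Lambda_F(f,\Theta)$ and define
$$
\mathcal K=\Big\{u/\sqrt{2|B_f(\theta,\theta')|}\ :\ \theta,\theta'\in\Theta,\ B_f(\theta,\theta')\ne0,\ Fu=\theta-\theta'\Big\}.
$$
Constants $L_j\ge0$ satisfy (1) for $F$ exactly when $\sum_jL_ju(j)^2\ge1$ for all $u\in\mathcal K$.

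*A dual certificate.* We claim that some finitely supported probability measure $\mu$ on $\mathcal K$ has $\mathbb E_\mu u(j)^2\le1/\lambda$ for every $j$. Otherwise, the convex hull of the vectors $(u(j)^2)_j$ is disjoint from $\{y:y(j)\le1/\lambda\text{ for all }j\}$. Separating these convex sets gives $w\ge0$ with $\sum_jw_j=1$ and $\sum_jw_ju(j)^2\ge1/\lambda$ on $\mathcal K$. Then $L=\lambda w$ satisfies (1), contradicting the choice of $\lambda$.

Let $U$ have the columns $\sqrt{\lambda\mu(u)}\,u$, and put $X=FU$. The rows of $U$ have norm at most $1$.

Suppose that $L_i$ satisfy (1) for $V$ on $g\Theta$. By invariance, $B_f(g\theta,g\theta')=B_f(\theta,\theta')$. Also $V(V^\top gFu)=gFu$. Therefore $\sum_iL_i\langle v_i,gFu\rangle^2\ge1$ for all $u\in\mathcal K$. Averaging over $\mu$ gives
$$
\Lambda_V(f,g\Theta)\ge\lambda\big/\max_i\|v_i^\top gX\|^2 . \tag{5}
$$

*Moments.* We have $F_\ell^\top F_\ell=\operatorname{diag}(C_\ell,1)$, and the rows of $C_\ell$ have $\ell_1$ norm at most $2$. Thus the parts of $F^\top X=F^\top FU$ satisfy
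$$
\|x_{\ell,ab}\|\le4,\qquad\|Y_{\ell,a}\|_F\le2\sqrt k,\qquad\|Y_0\|_F\le\sqrt k .
$$
Fix $i$ and split $\tilde v=F^\top v_i$, which has norm at most $1$, into the same three groups. Then
$$
v_i^\top gX=\sum_{\ell,a,b}\tilde v_{\ell,ab}\,x_{\ell,\pi_\ell(a)\pi_{\ell-1}(b)}+\sum_{\ell,a}\tilde v_{\ell,a}^\top Y_{\ell,\pi_\ell(a)}+\tilde v_0^\top Y_0 .
$$
The last term has norm at most $\sqrt k$. By Lemma 10, the middle sum has $L^p$ norm at most $8\sqrt{pk}$.

For the first sum, condition on the permutations of the odd layers, and group the terms by their neuron in an even layer. Lemma 10 applies, with $y_{\ell,a}$ the list of all vectors $x$ incident to neuron $a$. Remove the conditioning by the triangle inequality in $L^{p/2}$. Then treat each group in the same way, conditioning on the even permutations and applying Lemma 10 to the odd ones. The resulting bound is
$$
(4\sqrt p)^2\Big(16\sum_{\ell,a,b}\tilde v_{\ell,ab}^2\Big)^{1/2}\le64p .
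$$

Altogether, $\|v_i^\top gX\|_{L^p}\le64p+9\sqrt{pk}$. By Markov's inequality and a union bound,
$$
\max_i\|v_i^\top gX\|\le e\,(64p+9\sqrt{pk})
$$
with probability at least $1-Ne^{-p}\ge1-\delta$. Insert this into (5), and let $\lambda$ increase to $\Lambda_F(f,\Theta)=\Lambda_F(f,g\Theta)$. ∎

**Proof of Theorem 2.** Write $H=RR^\top$. For any $Z$ with $\|Z\|_F\le1$, put $X=RZ$. Lemma 7(a) and Jensen's inequality give
$$
\mathbb E\,\Lambda_V(gHg^\top)\ge\big(\mathbb E\,\Psi_V(gX)\big)^2 . \tag{6}
$$
The norms of any $r$ rows of a matrix sum to at most $\sqrt r$ times its Frobenius norm. Since $32k\ge256$, Lemma 9 gives
$$
\mathbb E\,\Psi_V(gX)\ge\Psi_F(X)/\sqrt{32k}.
$$
Maximizing over $Z$ and using Lemma 7(a) proves the first bound.

For the second, let $R_{\rm in}$ be $R$ with its rows outside the inner weights set to zero, so that $H_{\rm in}=R_{\rm in}R_{\rm in}^\top$. Then $\Psi_F(R_{\rm in}Z)$ is a sum of norms of rows of $F^\top X$. It includes all the $x_{\ell,ab}$, at most two rows of each $Y_{\ell,a}$, and $K-2$ rows of $Y_0$. By Lemma 9,
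$$
\mathbb E\,\Psi_V(gX)\ge\Psi_F(R_{\rm in}Z)\big/\max\{16,\,2\sqrt K\}.
$$
Maximize over $Z$ again. ∎

**Proof of Theorem 3.** Partition the coordinates by the sign that $g\in\mathcal S$ gives them. Each inner weight receives the product of the signs of its two endpoints, and forms a block by itself. Each hidden neuron has one block, consisting of its bias and its input or output weights, if any. The output bias forms the last block. All blocks have size at most $k$, and $g$ has the form required by Lemma 8.

Take $A$ and $Z$ from Lemma 7(b) for this partition. Inequality (6) holds for $\mathcal S$ as well, so Lemma 8 gives
$$
\mathbb E\,\Lambda_V(gHg^\top)\ge\tfrac14\operatorname{tr}A .
$$
The inner block of $A$ is diagonal, so $\Lambda_I(H_{\rm in})\le\operatorname{tr}A$. A positive semidefinite matrix of size at most $k$ is dominated by $k$ times its diagonal, so $\Lambda_I(H)\le k\operatorname{tr}A$.

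Finally, let $V_0$ diagonalize $A$ block by block. Every $g'\in\mathcal S$ satisfies $g'Hg'^\top\preceq g'Ag'^\top=A$. Hence $\Lambda_{V_0}(g'Hg'^\top)\le\operatorname{tr}A$. ∎

**Proof of Proposition 4.** Use one training example and the loss $\frac12(\text{output}-\text{label})^2$. At an interpolating point, $H=jj^\top$, where $j$ is the gradient of the output. By Lemma 7(a), $\Lambda_V(H)=\|V^\top j\|_1^2$. Let $\omega=\mathbf 1/\sqrt m$. In both parts, take $W_2=I$, $W_3=\omega^\top$ and zero biases.

(a) Take $W_1=\omega$, with input and label equal to $1$. The $W_2$ block of $j$ is $\omega\omega^\top$, four other blocks equal $\omega$ or $\omega^\top$, and the last equals $1$. Thus $\operatorname{tr}H=6$ and $\Lambda_I(H_{\rm in})=m^2$.

The orthogonal matrix
$$
I_{m/2}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}
$$
divides the $\ell_1$ norm of every sign vector by exactly $\sqrt2$. Let $V$ apply it to both sides of $W_2$ and fix the other coordinates. Then $\|V^\top gj\|_1=m/2+4\sqrt m+1$ for every $g\in\mathcal S$.

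(b) Take $W_1=0$, input $t\mathbf 1$ with $t>0$, and label $0$. Then $j$ is fixed by $\mathcal P$. Its $W_1$ block is $t\omega\mathbf 1^\top$, and its other nonzero blocks are $\omega,\omega,1$. Hence $\|F^\top j\|_1=tn_0+3$. Obtain $V$ from $F$ by replacing $F_0$ with an orthonormal basis that contains $\mathbf 1/\sqrt{n_0}$. Then $\|V^\top j\|_1=t\sqrt{n_0}+3$. Let $t\to\infty$. ∎

### A.2 Proofs from Section 4

**Proof of Theorem 5.** Write $M(\theta)=W_3W_2W_1$ and $\|X\|_a^2=\sum a_{jl}X_{jl}^2$. Since $\sum a_{jl}\le3$, we have $\|y\|_a^2\le12$ and $f(\theta_0)\le6\tau^2$. The gradients of the entries of $M$ at $\theta_0$ are the orthonormal vectors
$$
J_{jl}=(0,\ Q_3^\top e_je_l^\top Q_1^\top,\ 0).
$$

*Part (a).* Put $A=\sum a_{jl}J_{jl}J_{jl}^\top$. By (2), $f(\theta_0+u)$ equals $\frac12\sum a_{jl}(\langle J_{jl},u\rangle-\tau y_{jl})^2$ plus a polynomial whose terms have degree at least $3$ in $(u,\tau)$. This has two consequences as $\tau\to0$. First, the EGOP for $\mathcal N(\theta_0,\tau I)$, divided by $\tau$, tends to $A^2$. Second, $\tau^{-2}f(\theta_0+\tau u)$ tends to
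$$
\bar f(u)=\tfrac12\sum a_{jl}(\langle J_{jl},u\rangle-y_{jl})^2,
$$
together with its gradient, uniformly on bounded sets.

By compactness, it suffices to consider sequences $\tau\to0$ along which $Q_1$, $Q_3$ and the eigenbasis converge. The nonzero eigenvalues of $A$ are distinct. So the limiting basis consists of the vectors $\pm J_{jl}$ and a basis of $\ker A$. The rescaled iterates $(\theta_t-\theta_0)/\tau$ converge to those of Adagrad on $\bar f$ in this basis, with $\eta=1$ and $\epsilon=m^{-2}$.

In the limit, the kernel coordinates do not move. Each residual $r=\langle J_{jl},u\rangle-y_{jl}$ evolves by
$$
r_{t+1}=(1-1/s_t)\,r_t,\qquad s_t^2=s_{t-1}^2+r_t^2,\qquad s_{-1}=m^{-2}/a_{jl}\le1 .
$$
Since $1\le|r_0|\le2$, we have $s_t\ge1$, and $|r_t|$ is nonincreasing. Moreover,
$$
s_t-s_{t-1}\le r_t^2/s_t=|r_t|\,(|r_t|-|r_{t+1}|)\le2(|r_t|-|r_{t+1}|).
$$
Summing gives $s_t\le5$. The limiting loss therefore contracts by a factor of at most $(4/5)^2<2/3$ per step. This proves (a) for small $\tau$, because $(2/3)^{10}<1/50$.

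*Part (b).* Condition on $V$, and assume $m\tau\le1$.

*Step 1: the first gradient is dense.* Let $G_{jl}=a_{jl}y_{jl}$, so that $\nabla f(\theta_0)=-\tau\sum G_{jl}J_{jl}$. We have $\sum|G_{jl}|\le6$ and $\|x_0\|=\tau\|G\|_F\ge\tau$.

A uniform unit vector $q\in\mathbb R^m$ satisfies $\mathbb E\langle q,z\rangle^4\le3\|z\|^4/m^2$. By the triangle inequality in $L^2$, it also satisfies $\mathbb E\|Zq\|^4\le3\|Z\|_F^4/m^2$ for matrices $Z$. Applying these bounds to the independent vectors $Q_3^\top e_j$ and $Q_1e_l$ gives $\mathbb E\langle v_i,J_{jl}\rangle^4\le9/m^4$. By the triangle inequality in $L^4$ and $N\le6m^2$,
$$
\mathbb E\|x_0\|_4^4\le C\tau^4/m^2 .
$$
Markov's and Hölder's inequalities now show that, with probability at least $0.99$,
$$
\|x_0\|_1\ge\|x_0\|^3/\|x_0\|_4^2\ge c_1m\tau ,
$$
where $c_1>0$ is absolute. This event does not involve $\eta$ or $\epsilon$. We work on it from now on.

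*Step 2: the first step limits the learning rate.* Let $\Delta=\theta_1-\theta_0$, so that $\|\Delta\|\le\eta\sqrt N\le3\eta m$. By Cauchy–Schwarz and $N\epsilon\le6m\tau$,
$$
-\langle\nabla f(\theta_0),\Delta\rangle=\eta\sum_i\frac{x_0(i)^2}{\sqrt{\epsilon^2+x_0(i)^2}}\ge\frac{\eta\|x_0\|_1^2}{N\epsilon+\|x_0\|_1}\ge c_2\eta m\tau
$$
for an absolute $c_2>0$. The left side equals $\tau\langle G,Q_3\Delta_2Q_1\rangle$, where $\Delta_2$ is the middle block of $\Delta$. When $\|\Delta\|\le1$,
$$
\|M(\theta_1)-Q_3\Delta_2Q_1\|_F\le3\|\Delta\|^2 .
$$
Since $\|G\|_F\le6$, it follows that $\langle G,M(\theta_1)\rangle\ge c_2\eta m/2$ whenever $\eta\le c/m$ with $c$ small enough. On the other hand,
$$
\langle G,M(\theta_1)\rangle\le\|y\|_a\|M(\theta_1)\|_a\le\sqrt{12}\Big(\sqrt{2f(\theta_1)}+\sqrt{2f(\theta_0)}\Big)\le C\sqrt B\,\tau .
$$
Therefore
$$
\eta^2N\le CB\tau^2 . \tag{7}
$$

*Step 3: the iterates must travel far.* On the ball $\|\theta-\theta_0\|\le m\tau/8$, we have $\|M(\theta)\|_F\le m\tau/2$ and $\|\nabla f(\theta)\|\le Cm\tau$. Since $\|\tau y\|_F\ge m\tau$ and every $a_{jl}\ge m^{-2}$, on this ball
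$$
f(\theta)\ge\tau^2/8>f(\theta_0)/50 .
$$
So $T^*$ is at least the first exit time $T$ from the ball. If $T>d$, we are done. Otherwise, use the standard Adagrad inequality
$$
\sum_{t<T}\frac{x_t(i)^2}{\epsilon^2+\sum_{s\le t}x_s(i)^2}\le\log\Big(1+\epsilon^{-2}\sum_{t<T}x_t(i)^2\Big)\le C\log(m\tau/\epsilon).
$$
The last bound holds because $|x_t(i)|\le Cm\tau$ for $t<T$, while $T\le3m^2$ and $m\tau/\epsilon\ge m^2$. With (7), this gives
$$
\frac{m^2\tau^2}{64}<\|\theta_T-\theta_0\|^2\le T\sum_{t<T}\|\tilde\theta_{t+1}-\tilde\theta_t\|^2\le C\,TB\tau^2\log(m\tau/\epsilon).
$$
Rearranging proves (b). ∎

**Proof of Theorem 6.** It suffices to treat deterministic sequences of bases. Convergence along all such sequences is uniform convergence, and we may then condition on an up-front basis.

Let $V_1,\dots,V_{m^2}\in\mathbb R^{m\times m}$ be the basis of the middle layer. Let $\xi=\sqrt m\,w_3$ at initialization, and define
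$$
a_i=V_i^\top\xi,\qquad\gamma(V)=m^{-2}\sum_i\mathbb E\|a_i\| .
$$
If $V_i$ has singular values $\sigma_r$, then $\sum\sigma_r^2=1$ and $\|a_i\|$ has the law of $(\sum\sigma_r^2\xi_r^2)^{1/2}$. Concavity of the square root gives $\sqrt{2/\pi}\le\mathbb E\|a_i\|\le1$, and the standard basis attains the lower bound. Set $\kappa(V)=\gamma(V)\sqrt{\pi/2}$.

The two runs in the theorem have the same product of $\eta$ and $\gamma$. By passing to subsequences, it is enough to prove the following. If $\eta$ stays bounded and $\eta\gamma(V)\to\alpha$, then $u_t\to\bar u_t$ in probability, where
$$
\bar u_0=0,\qquad\bar u_{t+1}=\bar u_t-\alpha\,\mathbb E_{z\sim\mathcal N(0,I_n)}\Phi_t(z).
$$
Here $\Phi_t(z)=z\,\psi_t(\langle z,\bar q_0\rangle,\dots,\langle z,\bar q_t\rangle)$ and $\bar q_s=\nabla h(\bar u_s)$. We use induction on $t$. The base case holds because $\mathbb E\|u_0\|^2=n/m$.

*Freezing the outer layers.* Over a fixed number of steps, boundedness of the $\psi_s$ implies that $W_1$ and $w_3$ move by $O(m^{-1/2})$ in Frobenius norm, and that $W_2$ moves by $O(1)$. All three have operator norm $O_P(1)$.

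Let $\phi_i(s)=m\,W_1^\top V_i^\top w_3$, evaluated at step $s$, and write $\phi_i=\phi_i(0)$. The $i$th gradient coordinate of the middle layer is $\langle\phi_i(s),\nabla h(u_s)\rangle/m$. Parseval's identity reads $\sum_i\|W^\top V_i^\top w\|^2=\|W\|_F^2\|w\|^2$, and it gives
$$
m^{-2}\sum_i\|\phi_i(s)-\phi_i\|^2=o_P(1).
$$
Using the scale invariance of $\psi_t$, we obtain
$$
u_{t+1}-u_t=-\frac{\eta}{m^2}\sum_i\phi_i\,\psi_t\Big(\big(\langle\phi_i(s),\nabla h(u_s)\rangle\big)_{s\le t}\Big)+o_P(1). \tag{8}
$$

*Replacing the gradient history.* Write $\phi_i=\|a_i\|z_i$. Given $\xi$, each $z_i$ is a standard Gaussian vector, so $\mathbb E\|\phi_i\|^2=n$. Also, for every $\delta>0$,
$$
\mathbb P(\|a_i\|\le\delta)\le e\,\mathbb E\,e^{-\|a_i\|^2/\delta^2}=e\prod_r(1+2\sigma_r^2/\delta^2)^{-1/2}\le e\delta .
$$
Choose $i$ uniformly at random. Since $\bar q_0\ne0$, the vector $(\langle\phi_i,\bar q_s\rangle)_{s\le t}$ is tight in the open set $\{x_0\ne0\}$. By induction, it differs from the argument of $\psi_t$ in (8) by $o_P(1)$. Continuity and boundedness imply that the two values of $\psi_t$ differ by $o(1)$ in $L^2$. By Cauchy–Schwarz and scale invariance,
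$$
u_{t+1}-u_t=-\eta\,m^{-2}\sum_i\|a_i\|\,\Phi_t(z_i)+o_P(1). \tag{9}
$$

*A law of large numbers in every basis.* Given $\xi$, the vectors $z_i,z_j$ are jointly Gaussian with cross-covariance $\varrho_{ij}I$, where $\varrho_{ij}=\langle a_i,a_j\rangle/(\|a_i\|\|a_j\|)$. By Hermite expansion, any square-integrable scalar function $\varphi$ satisfies
$$
|\operatorname{Cov}(\varphi(z_i),\varphi(z_j))|\le|\varrho_{ij}|\operatorname{Var}\varphi(z_i).
$$
Parseval's identity gives $\sum_ia_ia_i^\top=\|\xi\|^2I_m$. Up to a factor depending only on $\psi_t$, each component of $m^{-2}\sum_i\|a_i\|\Phi_t(z_i)$ therefore has conditional variance at most
$$
m^{-4}\sum_{i,j}|\langle a_i,a_j\rangle|\le m^{-2}\Big(\sum_{i,j}\langle a_i,a_j\rangle^2\Big)^{1/2}=m^{-3/2}\|\xi\|^2=O_P(m^{-1/2}).
$$
Its conditional mean is $(m^{-2}\sum_i\|a_i\|)\,\mathbb E\,\Phi_t(z)$.

Finally, $m^{-2}\sum_i\|a_i\|$ is an $m^{-1/2}$-Lipschitz function of $\xi$, by Cauchy–Schwarz and the same identity. The Gaussian Poincaré inequality shows that it equals $\gamma(V)+o_P(1)$. The right side of (9) thus tends to $-\alpha\,\mathbb E\,\Phi_t(z)$, which completes the induction. ∎
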